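# Anonymizing Set-Valued Data While Preserving Itemset Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued dataset can be made $k$-anonymous by adding and deleting items. We ask what these edits must do to the supports of itemsets. Suppose each of the $n$ records has at most $s$ items, and let $t=\binom s1+\dots+\binom sj$. We show that some $k$-anonymization makes at most $2-\frac{2}{2k-1}$ times the minimum number of edits and changes the support of every itemset of size at most $j$ by $O(k\sqrt t)$, independently of $n$. With any smaller factor, the error on a single item can grow linearly in $n$. Even if unlimited edits are allowed, the error bound is optimal in the worst case: up to a constant for each fixed $j\ge2$, and up to a factor $t^{o(1)}$ for all $2\le j\le s$ as $s\to\infty$. For $j=1$ the optimal error is $\Theta(k)$. In expected time polynomial in $n$ and $t$, we obtain $O(1)$ times the minimum number of edits together with error $O(k\sqrt{t\log n})$.

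## 1. Introduction

Imagine a retailer who wants to hand its customers' baskets to an analyst. To protect the customers, it first edits the baskets until each one coincides with at least $k-1$ others. The analyst then mines the edited data for association rules. Every rule she finds is computed from *supports*, the numbers of baskets that contain given sets of items.

Motwani and Nabar [16] introduced this model of anonymity, with market baskets and query logs as their examples. They proposed minimizing the number of items added or deleted, and gave an $O(1)$-approximation algorithm. They also pointed out that a release should ultimately be judged by its effect on the algorithms that use it.

The two criteria can disagree badly. The cheapest way to make a group of baskets identical is to give each of them the items held by a majority of the group. An item that is in the minority in every group then vanishes, however many people bought it. The errors made in different groups all point the same way, so collecting more data does not help.

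This suggests a question. *How much must $k$-anonymity distort supports, and how many extra edits does it take to distort them no more than that?*

Our starting point is a step in the analysis of [16]. To restrict the choice of cluster centers, the authors replace each group by copies of a random member, which at most doubles the expected cost. This replacement also preserves every support in expectation. We show that, once the choices in different groups are coordinated, it is essentially the best possible on both counts.

Let records have at most $s$ items, let $t=\sum_{i=1}^j\binom si$, and let $\rho_k=2-\frac2{2k-1}$. Our results are the following.

- In Section 4 we show that $\rho_k$ times the minimum number of edits always suffices to preserve the supports of all itemsets of size at most $j$ to within $83k\sqrt t$. When $j=1$ the bound improves to $4k$. Neither bound depends on the number of records or the size of the universe.
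- In Section 5.1 we show that $\rho_k$ is the exact threshold. Below it the error can be linear in the number of records, even for $s=3$ and $j=1$. For $s\ge10k$ and $j\ge2k-1$ we determine the leading term of the whole worst-case trade-off.
- In Sections 5.2–5.4 we construct datasets on which *every* anonymization has error $\Omega_j(ks^{j/2})$, for each fixed $j\geq 2$, and error at least $kt^{1/2-o(1)}$ for all $2\le j\le s$. The best worst-case error is thus $\Theta(k)$ for items, $\Theta(ks)$ for pairs, and $k\,2^{s/2-o(s)}$ for all itemsets together.

The last result takes the most work. An anonymizer is free to invent records, and for single items we use this freedom to remove the factor $\sqrt s$. To show that it does not help from pairs onward, we build datasets from locally testable codes. Their supports force any accurate release to consist of near-copies of the original records.

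The bounds in the first item are existence statements. Our efficient version loses a constant factor in the number of edits and, for $j\ge2$, a factor $O(\sqrt{\log n})$ in the error. We turn first to earlier work.

## 2. Related Work

The $O(1)$-approximation of [16] is a reduction to load-balanced facility location. In [10] the authors study a variant in which an item may be added only when at least half of its group holds it, and they measure utility by Jaccard similarity. Other approaches to set-valued data generalize items [12] or split records into pieces [17]. To our knowledge, none of these gives a bound on support error that is independent of $n$.

The work closest in aim is that of Boedihardjo, Strohmer and Vershynin [6]. They generate synthetic Boolean data from the means of large groups, and bound the average error of low-order marginals. As a fraction of $n$, their bound decays logarithmically in the number of groups. In [19] the authors preserve the data distribution by resampling within clusters. In contrast, we require the released records themselves to be $k$-anonymous, bound the error of every itemset, and compete with the minimum number of edits.

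If edits are ignored, one can publish $k$ copies of a sample of about $n/k$ records. Random samples are standard in association rule mining [18], and give errors of order $\sqrt{kn}$ on itemsets of constant frequency. It is well known that discrepancy theory gives better samples [15], and this has been applied to market baskets in [7].

Our upper bound uses existing tools from that theory. One is the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [14], in a form that respects assignment constraints as in [2]. The other is the recent solution of the Komlós problem by Guo, Fang and Lu [11]. What is new is that the resulting error is compatible with near-minimal editing, at a factor that we determine exactly.

Hadamard matrices are the classical source of discrepancy lower bounds [15]. Those bounds concern reweightings of the given records, and so do not apply to an anonymizer that creates new ones. We bridge this gap with linearity testing [5, 4] and linear covering codes [8, 9].

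## 3. Definitions

Fix $k\ge2$. A dataset is a list $D=(S_1,\dots,S_n)$ of $n\ge k$ finite sets of items, called records. We assume that $|S_i|\le s$ for all $i$, and that $1\le j\le s$.

**Definition 1** (Anonymization [16]). An *anonymization* of $D$ is a list $D'=(S'_1,\dots,S'_n)$ in which every set that occurs does so at least $k$ times. Its cost is $\mathrm{Cost}(D')=\sum_i|S_i\triangle S_i'|$. The minimum cost is denoted by $\mathrm{OPT}$.

The sets $S_i'$ are arbitrary finite sets. They may be empty, have more than $s$ items, or contain items that do not occur in $D$.

**Definition 2** (Distortion). The *support* of an itemset $T$ is $\sigma_D(T)=|\{i:T\subseteq S_i\}|$. The *$j$-distortion* of $D'$ is
$$\mathrm{Dist}_j(D')=\max_{1\le|T|\le j}|\sigma_{D'}(T)-\sigma_D(T)|.$$

**Definition 3** (Unavoidable Distortion). $\Delta(k,s,j)$ is the supremum of $\min_{D'}\mathrm{Dist}_j(D')$ over all datasets $D$ whose records have at most $s$ items. The minimum is over all anonymizations of $D$, whatever their cost.

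Throughout we write
$$t=t(s,j)=\sum_{i=1}^j\binom si,\qquad \rho_k=2-\frac{2}{2k-1}.$$

Every support in an anonymization is either $0$ or at least $k$. An item of support $\lfloor k/2\rfloor$ therefore shows that
$$\Delta(k,s,j)\ge\lfloor k/2\rfloor\ge k/3.\tag{1}$$

**Example 1.** Let $k=2$. Figure 1 shows three families of three records each. The optimal anonymization makes $3$ edits and erases the item $z$. The balanced one makes $4=3\rho_2$ edits, preserves the support of $z$, and changes no support by more than $2$. If we repeat the dataset many times with fresh items $a_i,b_i$, the distortion of the first solution is $n/3$, while that of the second stays at $2$.

| Original records | Optimal | Balanced |
|---|---|---|
| $a_1b_1z,\ a_1b_1,\ a_1b_1$ | $3\times a_1b_1$ | $3\times a_1b_1$ |
| $a_2b_2z,\ a_2b_2,\ a_2b_2$ | $3\times a_2b_2$ | $3\times a_2b_2$ |
| $a_3b_3z,\ a_3b_3,\ a_3b_3$ | $3\times a_3b_3$ | $3\times a_3b_3z$ |

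*Figure 1: Two $2$-anonymizations of the same dataset.*

## 4. Approximation Algorithms

We will convert an arbitrary anonymization $D_0$ into one of small distortion. Split each class of identical records of $D_0$ into *groups* of between $k$ and $2k-1$ indices. For a group $G$ and an item $x$, let $m_{G,x}$ be the smaller of the number of original records in $G$ that contain $x$ and the number that do not. Then
$$\mathrm{Cost}(D_0)\ge\sum_{G,x}m_{G,x}.\tag2$$

The following is the calculation from Theorem 2 of [16], with the group size taken into account.

**Proposition 1.** *If all records in $G$ are replaced by $S_i$ for a uniformly random $i\in G$, then the expected number of edits to item $x$ is at most $\rho_k m_{G,x}$.*

*Proof.* Let $g=|G|$ and $m=m_{G,x}$. The expectation is $2m(g-m)/g$. This is $0$ if $m=0$, and at most $2m(1-1/g)\le\rho_km$ otherwise. ∎

Independent choices would leave an error that grows like $\sqrt n$. We coordinate them using the following known result.

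**Theorem 1** (Vector Balancing [11, 13]). *For any vectors $v_1,\dots,v_m\in\mathbb R^d$ with $\|v_i\|_2\le1$, there are signs $\epsilon_i\in\{\pm1\}$ with $\|\sum_i\epsilon_iv_i\|_\infty\le\kappa$, where $\kappa=9\pi$.*

Since this theorem is recent, we include a proof in the Appendix. When $d=1$, choosing signs greedily gives $\kappa=1$.

Suppose now that each group has its own list of *candidates*. Candidate $i$ has a cost $c_i$, a vector $v_i$ and a weight $p_i\ge0$. The weights in each group sum to $1$, and vectors in the same group are at Euclidean distance at most $B$. Algorithm 1 selects one candidate per group.

> **Algorithm 1: Selecting representatives**
>
> 1. Let $L$ be the least integer such that $2^L$ is at least the total number of candidates. Round every weight down to a multiple of $2^{-L}$. Give the removed weight to the cheapest candidate of the same group.
> 2. For $l=L,L-1,\dots,1$:
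>    - Within each group, pair up the candidates whose weights are odd multiples of $2^{-l}$.
>    - Apply Theorem 1 to the vectors $(v_i-v_{i'})/B$, over all pairs $(i,i')$ in all groups, to obtain signs $\epsilon_{ii'}$.
>    - If $\sum\epsilon_{ii'}(c_i-c_{i'})>0$, reverse all the signs.
>    - For each pair, add $\epsilon_{ii'}2^{-l}$ to the weight of $i$ and subtract it from the weight of $i'$.
> 3. Select the candidate $i(G)$ of weight $1$ in each group $G$.

**Proposition 2.** *In terms of the initial weights, the selected candidates satisfy*
$$\sum_Gc_{i(G)}\le\sum_ip_ic_i,\qquad\Big\|\sum_Gv_{i(G)}-\sum_ip_iv_i\Big\|_\infty\le(\kappa+1)B.$$

*Proof.* At the start of round $l$, the weights in each group are nonnegative multiples of $2^{-l}$ that sum to $1$. An even number of them are odd multiples, so the pairing exists. After the round they are nonnegative multiples of $2^{-(l-1)}$ with the same sum. The final weights are therefore $0$ or $1$.

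No step increases the weighted cost. Step 1 moves a total weight of at most $1$ within groups, so it changes the weighted sum of the vectors by at most $B$ in each coordinate. Round $l$ changes it by at most $2^{-l}\kappa B$. Summing over $l$ gives the claim. ∎

We can now prove our upper bound.

**Theorem 2.** *Let $D$ have records of size at most $s$, and let $D_0$ be any anonymization of $D$. Each of the following is achieved by some anonymization $D'$ with $\mathrm{Cost}(D')\le\rho_k\mathrm{Cost}(D_0)$:*

*(a) $\mathrm{Dist}_j(D')\le83k\sqrt t$, for a given $j$;*

*(b) $\mathrm{Dist}_1(D')<4k$.*

*In particular, each is achieved at cost at most $\rho_k\mathrm{OPT}$.*

*Proof.* (a) For a set $S$, let $\chi(S)$ be the vector indexed by itemsets $T$ with $1\le|T|\le j$ whose entry is $1$ if $T\subseteq S$ and $0$ otherwise. The candidates of $G$ are its members, with
$$p_i=\frac1{|G|},\qquad v_i=|G|\,\chi(S_i),\qquad c_i=\sum_{i'\in G}|S_i\triangle S_{i'}|.$$
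Each $\chi(S_i)$ has at most $t$ ones, so we may take $B=2k\sqrt{2t}$.

Let $D'$ replace every record of $G$ by $S_{i(G)}$. Its cost is $\sum_Gc_{i(G)}$, which is at most $\rho_k\mathrm{Cost}(D_0)$ by Propositions 1 and 2 and inequality (2). The vectors $\sum_ip_iv_i$ and $\sum_Gv_{i(G)}$ list the supports in $D$ and in $D'$ respectively. Hence the distortion is at most $(9\pi+1)2\sqrt2\,k\sqrt t\le83k\sqrt t$.

(b) Run Algorithm 1 separately for each item $x$. Now $v_i$ is the scalar $|G|\cdot\mathbf 1[x\in S_i]$, and $c_i$ counts only the edits to $x$. Put $x$ in the common record of $G$ exactly when the candidate selected for $x$ contains it. The cost bound holds item by item. Since $\kappa=1$ and $B=2k-1$, the distortion is less than $4k$. ∎

**Corollary 1.** *An anonymization of cost $O(\mathrm{OPT})$ and $j$-distortion $O(k\min\{t,\sqrt{t\log n}\})$ can be found in expected time polynomial in $n$ and $t$. For $j=1$ the distortion can be made less than $4k$.*

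*Proof.* Obtain $D_0$ from the $O(1)$-approximation of [16]. Only the at most $nt$ itemsets contained in some record are needed as coordinates.

For at most $n$ vectors of Euclidean norm at most $1$, the randomized polynomial-time algorithm of Bansal, Dadush and Garg [1] finds signs with $\kappa=O(\sqrt{\log n})$. For vectors of $\ell_1$-norm at most $1$, the algorithm of Beck and Fiala [3] finds a signed sum of $\ell_\infty$-norm at most $2$. Our differences $v_i-v_{i'}$ have $\ell_1$-norm at most $4kt$. Using the better of these two algorithms in place of Theorem 1 gives the bound. The procedure in Theorem 2(b) is already efficient. ∎

When fewer edits are available, we can mix this solution with the majority solution.

**Theorem 3.** *For $1\le\rho\le\rho_k$, every dataset with records of size at most $s$ has an anonymization of cost at most $\rho\,\mathrm{OPT}$ with*
$$\mathrm{Dist}_j\le\frac{\rho_k-\rho}{\rho_k-1}\,n+83k\sqrt{t(2s,j)}.$$

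*Proof.* Let $D_0$ be optimal and let $\lambda=(\rho-1)/(\rho_k-1)$. In the proof of Theorem 2(a), give each member of $G$ the weight $\lambda/|G|$. Give the remaining weight $1-\lambda$ to a new candidate, the set of items held by a strict majority of $G$. This set has at most $2s$ items and cost $\sum_xm_{G,x}$.

The weighted cost is at most $(\lambda\rho_k+1-\lambda)\mathrm{OPT}=\rho\,\mathrm{OPT}$. The weighted sum of the vectors differs from the supports in $D$ by at most $(1-\lambda)n$ in each coordinate. Now apply Proposition 2 with $B=2k\sqrt{2t(2s,j)}$. ∎

## 5. Lower Bounds

We first show that the factor $\rho_k$ cannot be lowered. We then bound the distortion of anonymizations of arbitrary cost.

### 5.1 The Number of Edits

**Theorem 4.** *Let $1\le\rho<\rho_k$ and let $n$ be a multiple of $2k-1$.*

*(a) There is a dataset of $n$ records of size at most $3$ on which every anonymization of cost at most $\rho\,\mathrm{OPT}$ has $\mathrm{Dist}_1\ge\frac{\rho_k-\rho}{2k-3}\,n$.*

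*(b) There is a dataset of $n$ records of size at most $10k$ on which every anonymization of cost at most $\rho\,\mathrm{OPT}$ has $\mathrm{Dist}_{2k-1}\ge\frac{\rho_k-\rho}{\rho_k-1}\,n$.*

Part (b) matches the leading term of Theorem 3.

*Proof.* Let $g=2k-1$, $F=n/g$ and $\theta=\rho_k-1=(g-2)/g$. Both datasets consist of $F$ families of $g$ records. Each family has its own items, called *tags*, which occur in all of its records and in no others.

(a) Each family has two tags, and one of its records also contains a common item $z$, as in Example 1. Deleting $z$ everywhere shows that $\mathrm{OPT}\le F$.

Consider any anonymization $D'$. Charge to a family all edits to its tags, in any record, and all edits to $z$ in its own records. Suppose $h$ of its records contain $z$ in $D'$. We claim that its charge is at least $1+\theta h$. This is clear if $h=0$. Otherwise there are at least $h-1$ edits to $z$, and we distinguish three cases.

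- If there are at least two edits to its tags, the charge is at least $h+1\ge1+\theta h$.
- Exactly one such edit is impossible, since exactly one record would then contain just one of the two tags.
- If there are none, the family's records differ from all others. There are fewer than $2k$ of them, so they are all equal. Then $h=g$, and the charge is $g-1=1+\theta g$.

Summing over the families gives $\rho F\ge F+\theta\,\sigma_{D'}(z)$. The support of $z$ therefore drops by at least
$$F-\frac{\rho-1}{\theta}F=\frac{\rho_k-\rho}{2k-3}\,n.$$

(b) Each family has $4g$ tags. There is also a common set $T$ of $g$ items, and the $i$-th record of each family contains all of $T$ except its $i$-th item. Thus $\sigma_D(T)=0$. Adding the missing items shows that $\mathrm{OPT}\le n$.

Charge to a family all edits to its tags, and all edits to items of $T$ in its own records. Call the family *cheap* if its charge is less than $2g-2=\rho_kg$. The records of a cheap family keep more than half of its tags, while all other records have fewer than half. As in (a), its records must all be equal.

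Each item of $T$ then costs this family $1$ if it is present and $g-1$ if it is absent. One absent item would bring the charge to at least $2g-2$. So all records of a cheap family contain $T$, and its charge is at least $g$.

If a fraction $\phi$ of the families are cheap, then $\rho n\ge\phi n+(1-\phi)\rho_kn$. Hence $\sigma_{D'}(T)\ge\phi n\ge\frac{\rho_k-\rho}{\rho_k-1}n$. ∎

### 5.2 Datasets from Codes

Fix at most $s$ positions, each with an alphabet of at most $q$ symbols. We identify a word $y$ with the record that contains the item $(i,y_i)$ for each position $i$.

Given a code $\mathcal C$ of $N\ge2$ words and any $n\ge kN$, let $D_{\mathcal C}$ contain $\lfloor k/2\rfloor$ copies of every codeword. Fill it up to $n$ records with further copies of one fixed codeword.

Applying the same function to every record preserves $k$-anonymity. We use this twice: first to turn arbitrary records into words, and then to turn words into codewords.

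**Proposition 3.** *Let $j\ge2$. If $D_{\mathcal C}$ has an anonymization of $j$-distortion $E_0$, then it has one that consists of words and has $j$-distortion at most $(1+jq^2)E_0$.*

*Proof.* Discard all items that are not position–symbol pairs. This does not increase the distortion.

Fix a position, and let $a$ be the number of items that a record has there. We have
$$(a-1)^2=1-a+2\binom a2.$$
The sum of this quantity over a dataset equals $n$, minus the supports of the items at the position, plus twice the supports of their pairs. The sum is $0$ for $D_{\mathcal C}$. For the anonymization it is therefore at most $(q+q(q-1))E_0=q^2E_0$. So at most $q^2E_0$ records have $a\neq1$ at this position.

In every record, overwrite each position having $a\ne1$ with one fixed symbol. An itemset of size at most $j$ involves at most $j$ positions, so its support changes by at most $jq^2E_0$. ∎

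Now let $W$ be an anonymization consisting of words, and decode it by any map from words to $\mathcal C$. For $c\in\mathcal C$, let $\delta(c)$ be the multiplicity of $c$ after decoding minus its multiplicity in $D_{\mathcal C}$. The former is $0$ or at least $k$. Hence $|\delta(c)|\ge\lfloor k/2\rfloor\ge k/3$ for all codewords but at most one, and
$$\|\delta\|_1\ge kN/6,\qquad\|\delta\|_2^2\ge k^2N/18.\tag3$$

It remains to choose codes for which small distortion forces $\delta$ to be small.

### 5.3 Short Itemsets

We use the Hadamard code. The linearity test of Blum, Luby and Rubinfeld [5] reads three positions, whereas we may only control pairs. We therefore store each test in an extra position. To keep the records short, we need a version with only linearly many tests.

Let $\ell=2^r$. For $f:\mathbb F_2^r\to\mathbb F_2$, let $w(f)$ be the number of points at which $f$ differs from a nearest linear function, and put
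$$\hat f(a)=\frac1\ell\sum_u(-1)^{f(u)+a\cdot u}.$$
We say that $f$ *fails* the pair $(u,v)$ if $f(u)+f(v)\ne f(u+v)$.

**Proposition 4.** *There is a list of $1024\ell$ pairs such that every $f$ fails at least $512\,w(f)$ of them.*

*Proof.* For each $u$, take $1024$ pairs $(u,v)$, with all the $v$'s independent and uniform. Adding a linear function to $f$ does not change which pairs it fails. We may therefore assume that $f$ is the indicator of a set $Z$ of size $w=w(f)\ge1$.

Suppose first that $w\le\ell/64$. A pair with $u\in Z$ is failed unless $v\in Z$ or $u+v\in Z$, which has probability at most $2w/\ell$. The probability that this happens for at least half of these $1024w$ pairs is at most
$$2^{1024w}(2w/\ell)^{512w}=(8w/\ell)^{512w}\le(w/\ell)^{256w}.$$
There are at most $(e\ell/w)^w$ sets of size $w$. The union bound over all of them, and over $w$, gives at most $\sum_{w\ge1}4^{-w}=1/3$.

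Suppose next that $w>\ell/64$. As in [4], a uniformly random pair is failed with probability
$$\tfrac12-\tfrac12\sum_a\hat f(a)^3\ \ge\ \tfrac12-\tfrac12\max_a\hat f(a)=w/\ell.$$
The expected number of failed pairs in our list is thus at least $1024w$. By the Chernoff bound, the number is below $512w$ with probability at most $e^{-128w}\le e^{-2\ell}$. The union bound over at most $2^\ell$ functions gives less than $1/3$.

So the list has the required property with positive probability. ∎

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for all $k\ge2$ and $2\le j\le s$,*
$$\Delta(k,s,j)\ge k\,(c_0s/j)^{j/2}.$$

*Proof.* If $s<2050j$, this follows from (1) for small enough $c_0$. Otherwise let $\ell=2^r\ge2$ be the largest power of two with $1025j\ell\le s$.

*The code.* A word has $j$ blocks. Each block has a *data position* with alphabet $\mathbb F_2$ for every $u\in\mathbb F_2^r$. It also has a *test position* with alphabet $\mathbb F_2^2$ for every pair in the list of Proposition 4.

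There is one codeword for each $a=(a_1,\dots,a_j)\in(\mathbb F_2^r)^j$. Its $i$-th block holds $a_i\cdot u$ at data position $u$, and $(a_i\cdot u,\,a_i\cdot v)$ at test position $(u,v)$. Thus $N=\ell^j$ and $q=4$.

Let $W$ be an anonymization of $D_{\mathcal C}$ that consists of words and has $j$-distortion $E$. For a word $y$, let $f_i^y:\mathbb F_2^r\to\mathbb F_2$ be the data part of block $i$. Decode $y$ to the codeword $a(y)$ obtained by choosing a nearest linear function in each block, with ties broken by a fixed rule.

*Decoding changes few symbols.* Suppose $f_i^y$ fails the listed pair $(u,v)$, and let $(\alpha,\beta)$ be the symbol at that test position. Then $f_i^y(u)\ne\alpha$, or $f_i^y(v)\ne\beta$, or $f_i^y(u+v)\ne\alpha+\beta$. So $y$ contains one of at most $12$ pairs of items, each of which has support $0$ in $D_{\mathcal C}$.

Each test is therefore failed by at most $12E$ records of $W$. By Proposition 4, for every block $i$,
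$$\sum_{y\in W}w(f_i^y)\le\frac{1024\ell\cdot12E}{512}=24\ell E.\tag4$$

*Supports control a Fourier sum.* Let $\Phi(y)=\widehat{f_1^y}\otimes\dots\otimes\widehat{f_j^y}\in\mathbb R^N$. For the codeword $a$, this is the standard basis vector $\mathbf e_a$. Put
$$\Psi=\sum_{y\in W}\Phi(y)-\sum_{y\in D_{\mathcal C}}\Phi(y).$$
Then $\Psi(a)=N^{-1}\sum_uM(u)(-1)^{a\cdot u}$, where
$$M(u_1,\dots,u_j)=\sum_{y\in W}(-1)^{\sum_if_i^y(u_i)}-\sum_{y\in D_{\mathcal C}}(-1)^{\sum_if_i^y(u_i)}.$$
Each $M(u)$ is a signed sum of the support errors of $2^j$ itemsets of size $j$, so $|M(u)|\le2^jE$. Parseval's identity gives $\|\Psi\|_2\le2^jE$. Hence
$$\|\Psi\|_1\le2^j\ell^{j/2}E.\tag5$$

*The Fourier sum is close to $\delta$.* Fix $y$, and write $w_i=w(f_i^y)$ and $w=\max_iw_i$. By Parseval's identity, $\widehat{f_i^y}-\mathbf e_{a_i(y)}$ has $\ell_2$-norm $2\sqrt{w_i/\ell}$, and so has $\ell_1$-norm at most $2\sqrt{w_i}$. Expanding the tensor product gives
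$$\|\Phi(y)-\mathbf e_{a(y)}\|_1\le\prod_i(1+2\sqrt{w_i})-1\le3^jw^{j/2}\le3^j\ell^{j/2-1}\sum_iw_i .$$
The second inequality holds because $w$ is $0$ or at least $1$. The third uses $w\le\ell$ and $j\ge2$. Summing over $y\in W$ and applying (4), we get
$$\|\Psi-\delta\|_1\le24j\,3^j\ell^{j/2}E.\tag6$$

Together, (3), (5) and (6) give $k\ell^j/6\le25j\,3^j\ell^{j/2}E$. By Proposition 3, every anonymization of $D_{\mathcal C}$ therefore has $j$-distortion at least
$$\frac{k\,\ell^{j/2}}{150j(1+16j)3^j}.$$
Since $\ell\ge s/(2050j)$ and the denominator is $2^{O(j)}$, the theorem follows. ∎

### 5.4 Long Itemsets

Because $t\le(es/j)^j$, Theorem 5 is within a factor $2^{O(j)}$ of Theorem 2. When $j$ is proportional to $s$, this factor changes the exponent, and we need a different code. The following is the standard greedy construction of a linear covering code [8, 9], stated in dual form.

**Proposition 5.** *Let $\Gamma=\mathbb F_2^m$ with $m\ge1$, and let $A\subseteq\Gamma$ be nonempty. There is a subspace $X\subseteq\Gamma$ with $|X|\ge|A|/(2\ln|\Gamma|)$ such that every character of $X$ has the form $x\mapsto(-1)^{\xi\cdot x}$ for some $\xi\in A$.*

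*Proof.* Let $\alpha=|A|/|\Gamma|$. Start with the subspace $K=\{0\}$, and let $U=\Gamma\setminus(A+K)$. Adjoining a vector $x$ to $K$ replaces $U$ by $U\cap(U+x)$. For uniform $x$, the expected density of this set is the square of the density of $U$. So after $i$ suitable steps we have $|K|\le2^i$, and $U$ has density at most $(1-\alpha)^{2^i}<e^{-\alpha2^i}$.

Stop at the first $i$ with $2^i\ge\ln|\Gamma|/\alpha$. Then $A+K=\Gamma$ and $|K|\le2\ln|\Gamma|/\alpha$. Take $X=K^\perp$, which has size $|\Gamma|/|K|$. Its characters correspond to the cosets of $K$, and every coset meets $A$. ∎

**Theorem 6.** *For all $k\ge2$ and $2\le j\le s$,*
$$\Delta(k,s,j)\ge k\sqrt t\cdot2^{-O(\sqrt s\log s)}.$$

*Proof.* By (1) we may assume that $s$ is large. We may also assume that $j\le s/2$, since $\Delta$ is nondecreasing in $j$ and $t(s,s)\le4\,t(s,\lfloor s/2\rfloor)$. Finally we may assume that $j\ge2\sqrt s$, since $t\le s^j$ and (1) covers smaller $j$.

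Put
$$b=\lfloor\sqrt s\rfloor,\qquad p=\lfloor s/b\rfloor,\qquad h=\lfloor jb/s\rfloor,$$
and let $q=2^r$ satisfy $b\le q<2b$. Then $1\le h\le b/2$, $b\le j$ and $ph\le j$.

*The code.* Let $\Gamma=(\mathbb F_2^r)^b$, viewed as the words of length $b$ over $q$ symbols. Let $A$ consist of the words with exactly $h$ nonzero symbols. Since $(1-1/q)^h\ge1/2$, Proposition 5 gives a subspace $X$ with
$$|X|\ge\frac{\binom bhq^h}{4b\ln q}\ge2.\tag7$$
Let $\mathcal C=X^p$. Its words have $p$ blocks and $pb\le s$ positions, and $N=|X|^p$.

*Decoding.* Let $W$ be an anonymization of $D_{\mathcal C}$ that consists of words and has $j$-distortion $E$. Decode by replacing every block outside $X$ with the zero block. A block outside $X$ is an itemset of size $b\le j$ with support $0$ in $D_{\mathcal C}$. So at most $pq^bE$ records change, and the decoded dataset has $j$-distortion $E'\le(1+pq^b)E$.

*Counting characters.* For $\xi\in\Gamma^p$, let $\tilde\delta(\xi)=\sum_{c\in\mathcal C}\delta(c)(-1)^{\xi\cdot c}$. Let $I$ be a set of positions containing exactly $h$ from each block. The marginal of $\delta$ on $I$ has $q^{ph}$ entries. Each entry is the support error of an itemset of size $ph\le j$ in the decoded dataset. By Parseval's identity,
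$$\sum_{\xi\text{ zero outside }I}\tilde\delta(\xi)^2\le q^{2ph}E'^2.$$

By the choice of $X$, every character of $\mathcal C$ is represented in this sum for at least one of the $\binom bh^p$ sets $I$. Parseval's identity on $\mathcal C$ now gives
$$N\|\delta\|_2^2\le\binom bh^pq^{2ph}E'^2.$$
With (3) and (7), we obtain
$$E'\ge\frac k5\left(\frac{\binom bh^{1/2}}{4b\ln q}\right)^p.$$

*Collecting the losses.* Let $H$ be the binary entropy function. We have $\binom bh\ge2^{bH(h/b)}/(b+1)$, $H(h/b)\ge H(j/s)-H(1/b)$ and $s-b\le pb\le s$. Therefore
$$\binom bh^p\ge2^{sH(j/s)-O(\sqrt s\log s)}\ge t\cdot2^{-O(\sqrt s\log s)}.$$
The remaining factors are $(4b\ln q)^p$, the factor $1+pq^b$ from decoding, and the factor $1+jq^2$ from Proposition 3. Each is $2^{O(\sqrt s\log s)}$. ∎

Putting the bounds together gives the answer to our question.

**Corollary 2.** *For $k\ge2$:*

*(a) $\Delta(k,s,1)=\Theta(k)$.*

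*(b) For each fixed $j\ge2$ and all $s\ge j$, $\Delta(k,s,j)=\Theta_j(ks^{j/2})$.*

*(c) As $s\to\infty$, $\Delta(k,s,j)=k\,t^{1/2+o(1)}$, uniformly in $k$ and in $2\le j\le s$.*

*In each case the upper bound is attained at cost at most $\rho_k\mathrm{OPT}$.*

*Proof.* The upper bounds are Theorem 2. The lower bounds in (a) and (b) are (1) and Theorem 5.

For (c), suppose first that $j\le s^{2/3}$. Then $t\ge(s/j)^j\ge s^{j/3}$, so the loss $2^{O(j)}$ in Theorem 5 is $t^{O(1/\log s)}$. If $j>s^{2/3}$, then $t\ge2^j-1$, so the loss in Theorem 6 is $t^{o(1)}$. ∎

### 5.5 Discussion

**One Release for All Sizes:** The publisher need not know $j$ in advance. In the proof of Theorem 2(a), take $j=s$ and divide coordinate $T$ by $|T|\binom s{|T|}^{1/2}$. Each $\chi(S_i)$ then has squared norm at most $\pi^2/6$. We obtain a single anonymization, of cost at most $\rho_k\mathrm{OPT}$, in which every itemset $T$ has error $O\big(k|T|\binom s{|T|}^{1/2}\big)$.

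**Only Additions or Only Deletions:** It is remarked in [16] that some applications may allow just one kind of edit. No bound independent of $n$ is then possible for $s\ge2$. Let $D$ consist of all $n=q^s$ words of length $s$ over $q$ symbols. With deletions only, every record must lose one of the $sq$ items. With additions only, every record must gain one of them. In both cases some item has error at least $n/(sq)=n^{1-1/s}/s$, whatever the number of edits.

**Privacy:** Our guarantee is $k$-anonymity and nothing stronger. Like the facility location algorithm of [16], Theorem 2(a) publishes copies of actual records. The lower bounds hold equally for any privacy requirement that implies $k$-anonymity of the release.

## 6. Summary and Future Work

For records of bounded size, $k$-anonymity requires only a bounded change in itemset supports, however large the dataset. In the worst case, and for $s\ge3$, the price of this guarantee is exactly a factor $2-\frac2{2k-1}$ in the number of edits. Further edits can improve the worst-case error by at most a constant factor for itemsets of any fixed size.

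Two gaps remain. For growing $j$, our bounds on $\Delta$ differ by a factor $t^{o(1)}$, and we do not know whether $\Delta(k,s,s)$ is within a factor polynomial in $s$ of $k2^{s/2}$. Our efficient algorithm also loses a factor $O(\sqrt{\log n})$, which any polynomial-time version of Theorem 1 would remove. Beyond these, it would be interesting to compete with the least distortion possible on each individual dataset, and to measure the benefit of coordinated representatives on real baskets and query logs.

## Appendix: Proof of Theorem 1

The theorem is due to Guo, Fang and Lu [11]. The argument below is that of Karingula and Lovett [13], written with densities. We claim no part of it as new.

Let $P$ be a probability density of bounded support on $\mathbb R^d\times\{0,1\}^r$, with respect to the product of Lebesgue and counting measure. Let $\mu(P)$ be its mean. Vectors in $\mathbb R^d$ are padded with zeros.

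**Claim.** *If $\int|P(x+6v_i)-P(x)|\,dx\le2/3$ for $i=1,\dots,m$, then there are signs with $\mu(P)+\sum_i\epsilon_iv_i\in\operatorname{conv}\{P>0\}$.*

*Proof.* We use induction on $m$, for all $r$ at once. For $m=0$, the mean lies in the convex hull of any set of full probability.

For $m\ge1$, put $v=3v_m$ and define a density with one more binary coordinate:
$$P'(x,0)=\tfrac12\max\{P(x+v),P(x-v)\},\qquad P'(x,1)=\tfrac12\min\{P(x+v),P(x-v)\}.$$
Its mean is $(\mu(P),\beta)$, where
$$\beta=\tfrac12-\tfrac14\int|P(x+v)-P(x-v)|\,dx\ge\tfrac13.$$

Sorting two pairs of numbers does not increase the $\ell_1$-distance between them. Hence $P'$ satisfies the hypothesis for $v_1,\dots,v_{m-1}$. By induction there is a point $z=\mu(P)+\sum_{i<m}\epsilon_iv_i$ such that $(z,\beta)$ is a convex combination of points $(x,c)$ with $P'(x,c)>0$.

The points with $c=0$ have total weight $1-\beta$, and for each of them at least one of $x\pm v$ lies in $\{P>0\}$. The points with $c=1$ have total weight $\beta$, and for each of them both do. So there is a number $\alpha$ with $|\alpha|\le1-\beta\le2/3$ such that $z+\gamma v\in\operatorname{conv}\{P>0\}$ for every $\gamma\in[\alpha-\beta,\alpha+\beta]$. This interval contains $1/3$ or $-1/3$, which gives the last sign. ∎

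Now let $R=9\pi$. Let $f(x)=\prod_{i=1}^dR^{-1/2}\cos\frac{\pi x_i}{2R}$ on $[-R,R]^d$, and let $f=0$ elsewhere. Then $P=f^2$ is a density with mean $0$.

The function $f$ is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each with norm $\pi/(2R)$. Hence $\|f(\cdot+u)-f\|_2\le\pi\|u\|_2/(2R)$ for every $u\in\mathbb R^d$. For $\|u\|_2\le6$, the Cauchy–Schwarz inequality gives
$$\int|P(x+u)-P(x)|\,dx\le2\|f(\cdot+u)-f\|_2\le\frac{6\pi}R=\frac23.$$
The claim now yields signs with $\sum_i\epsilon_iv_i\in[-R,R]^d$. ∎
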